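\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}

\title[A short convergence proof for SAPGM]{A Short Convergence Proof of the Smoothing Accelerated Proximal Gradient Method for Nonsmooth Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof that the smoothing accelerated proximal gradient method (SAPGM) for nonsmooth convex multiobjective optimization has the rate $o(\ln^\sigma k/k)$ for the merit function, and that its iterates converge to a weakly Pareto optimal point. The proof sums two one-step inequalities and averages the multipliers of the subproblems. It needs no bounded family of comparison points, and it covers every extrapolation parameter $\alpha>2$, where the original statement has $\alpha>3$. We show by an example that the level-set assumption of the original statement, read literally, is insufficient. The assumption used here is necessary for convergence of the iterates, so it cannot be weakened.
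\end{abstract}

\maketitle

\section{Introduction}

In multiobjective optimization several functions are to be minimized at once. They seldom have a common minimizer, so one looks for points at which they cannot all be decreased. We consider the composite problem
\begin{equation}\label{problem}
\min_{x\in\R^n}F(x),\qquad F=(F_1,\dots,F_m)^T,\qquad F_i=f_i+g_i,
\end{equation}
where $f_i:\R^n\to\R$ is convex and possibly nonsmooth, and $g_i:\R^n\to\R\cup\{\infty\}$ is closed, proper and convex.

For one objective with a smooth part $f_1$, FISTA \cite{BT} has the rate $O(1/k^2)$. With the extrapolation coefficient $\frac{k-1}{k+\alpha-1}$ and $\alpha>3$, the iterates converge \cite{CD} and the rate is $o(1/k^2)$ \cite{AP}. Wu and Bian \cite{WB} combined this coefficient with smoothing \cite{Chen}. For nonsmooth $f_1$ they obtained the rate $o(\ln^\sigma k/k)$, $\sigma\in(\frac12,1]$, and convergence of the iterates.

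For several objectives, Tanabe et al.\ \cite{TFY} extended FISTA and proved the rate $O(1/k^2)$ for a merit function $u_0$. Zhang and Yang \cite{ZY} studied the variant with $\alpha>3$. Huang \cite{H23} joined the methods of \cite{TFY} and \cite{WB} into SAPGM. The main result of that paper, its Theorems 4.4 and 4.7, asserts that $u_0(x^k)=o(\ln^\sigma k/k)$ and that $\{x^k\}$ converges to a weakly Pareto optimal point.

The argument in \cite{H23} follows the scalar one. It builds a Lyapunov function on an auxiliary sequence of points, derives two summability estimates, shows that a second energy has a limit, and ends with Opial's lemma. Two steps do not carry over to $m\ge2$. The gap $\min_i[F_i(x^k)-F_i(z)]$ can be negative even when $z$ is weakly Pareto optimal. Also, a little-$o$ bound for each $z$ does not give one for the supremum over $z$ that defines $u_0$. For smooth $f_i$ and a constant step size, Huang \cite{H26} recently identified and overcame both difficulties. That proof uses a signed energy, a reduction of the supremum to a ball, and an estimate on windows of iterations that is uniform over the ball. A smoothing method with a different momentum rule is studied in \cite{H25}. We know of no complete earlier proof for SAPGM itself.

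Our proof keeps the multipliers of the subproblems in the basic inequality. Any cluster point of their weighted averages bounds the supremum over all $z$ by one weighted sum of the objectives, and the rate follows by dominated convergence. The auxiliary points, the second energy, the ball and the windows are not needed.

Several ingredients come from earlier work. The one-step inequalities are forms of those in \cite{TFY,SP,H26}, with the smoothing correction of \cite{WB}. Our summation by parts plays the role of the energy in \cite{H26}. Bounding $u_0$ through a limit of multipliers is an idea of Wu, Wang and Hu \cite[Lemma 3.7]{WWH}, who use it for a monotone Newton method on a compact level set. Their multipliers come with a stationarity residual that tends to zero. We have no such residual, and averaging takes its place. The averaging argument for the iterates is also known; see, for example, \cite{JR}, and \cite{Yin} for the multiobjective case.

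One correction to the statement in \cite{H23} is unavoidable. Its assumption concerns only the initial level set, which the iterates can leave when the smoothing parameter changes. Both conclusions can then fail (Example \ref{example}). We use a weak form of what that assumption provides when the level set does contain the iterates. This form is also necessary for the iterates to converge.

Section 2 fixes the notation, and Section 3 states the method and the assumption. Section 4 contains the whole proof. Section 5 compares the assumption with that of \cite{H23} and is not used in the proof.

\section{Preliminary Results}

Inequalities between vectors are understood componentwise. We write $\one=(1,\dots,1)^T\in\R^m$, $\Delta^m=\{\lambda\in\R^m:\lambda\ge0,\ \ip{\lambda}{\one}=1\}$ and $\dom F=\bigcap_i\dom g_i$. The norm is Euclidean. We use the following classical consequence of the separation theorem.

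\begin{lemma}[\cite{FGH}]\label{alternative}
Let $\psi_1,\dots,\psi_m$ be real-valued convex functions on a nonempty convex set $X$, and let $\theta\in\R$. If $\max_i\psi_i\ge\theta$ on $X$, then there is $\lambda\in\Delta^m$ with $\sum_i\lambda_i\psi_i\ge\theta$ on $X$.
\end{lemma}

The next definition retains only those properties from \cite[Definition 2.2]{H23} that we need.

\begin{definition}\label{smoothing}
A \emph{smoothing function} of $f_i$ is a function $\tilde f_i:\R^n\times[0,\infty)\to\R$ with $\tilde f_i(\cdot,0)=f_i$ such that, for some constants $L,\kappa>0$:

(i) for each $\mu>0$, the function $\tilde f_i(\cdot,\mu)$ is convex and differentiable, and its gradient is Lipschitz continuous with constant $L/\mu$;

(ii) $|\tilde f_i(x,\mu)-\tilde f_i(x,\nu)|\le\kappa|\mu-\nu|$ for all $x\in\R^n$ and $\mu,\nu\ge0$.
\end{definition}

We take the same $L$ and $\kappa$ for all $i$, and put $\tilde F_i(x,\mu)=\tilde f_i(x,\mu)+g_i(x)$.

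A point $x\in\dom F$ is \emph{weakly Pareto optimal} if no $z$ satisfies $F(z)<F(x)$. Let $X^*$ be the set of such points. The merit function of \cite{TFYm} is
\[
u_0(x)=\sup_{z\in\dom F}\ \min_{i}\,[F_i(x)-F_i(z)],\qquad x\in\dom F.
\]
By its definition, $u_0(x)\ge0$, with equality exactly when $x\in X^*$.

\section{The Smoothing Accelerated Proximal Gradient Method}

For $x\in\dom F$, $y\in\R^n$ and $\mu,s>0$, the subproblem is to minimize $\max_i\psi_i(z)$ over $z$, where
\begin{equation}\label{model}
\psi_i(z)=\tilde f_i(y,\mu)+\ip{\nabla\tilde f_i(y,\mu)}{z-y}+g_i(z)-\tilde F_i(x,\mu)+\frac{\|z-y\|^2}{2s}.
\end{equation}
This maximum is closed, proper and strongly convex. It therefore has a unique minimizer $T(x,y,\mu,s)$, which lies in $\dom F$.

\medskip
\noindent\textbf{Algorithm 1} (SAPGM \cite{H23}). Choose $x^{-1}=x^0\in\dom F$, $\mu_0,\gamma_0>0$, $\eta\in(0,1)$, $\sigma\in(\frac12,1]$ and $\alpha>2$. For $k=0,1,\dots$:
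\begin{enumerate}
\item Put $\beta_k=\frac{k-1}{k+\alpha-1}$ and
\[
y^k=x^k+\beta_k(x^k-x^{k-1}),\qquad \mu_{k+1}=\frac{\mu_0}{(k+\alpha-1)\ln^\sigma(k+\alpha-1)}.
\]
\item Find the first $\gamma$ among $\gamma_k,\eta\gamma_k,\eta^2\gamma_k,\dots$ for which $\hat x=T(x^k,y^k,\mu_{k+1},\gamma\mu_{k+1})$ satisfies, for all $i$,
\begin{equation}\label{test}
\tilde f_i(\hat x,\mu_{k+1})\le\tilde f_i(y^k,\mu_{k+1})+\ip{\nabla\tilde f_i(y^k,\mu_{k+1})}{\hat x-y^k}+\frac{\|\hat x-y^k\|^2}{2\gamma\mu_{k+1}}.
\end{equation}
\item Put $\gamma_{k+1}=\gamma$ and $x^{k+1}=\hat x$.
\end{enumerate}
\medskip

The pseudocode in \cite{H23} prints $\gamma\mu_{k+1}$ for the reciprocal of the step size, and has a minimum over $i$ in the test. We have stated the version used in the analysis there; see \cite[(14)--(16)]{H23}. The stopping rule is omitted because the results concern the infinite sequence.

By the descent lemma, \eqref{test} holds whenever $\gamma\le1/L$. Hence the method is well defined, and $\{\gamma_k\}$ is nonincreasing and eventually constant.

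\begin{assumption}\label{assume}
There are indices $k_j\to\infty$, numbers $\delta_j\to0$ and a bounded sequence $\{z^j\}$ such that $F(z^j)\le F(x^{k_j})+\delta_j\one$.
\end{assumption}

This holds, for instance, when the initial level set is bounded, or when the assumption of \cite{H23} is imposed on a level set that contains the iterates. See Proposition \ref{sufficient}.

\section{The convergence rate analysis of SAPGM}

\subsection{Basic Estimates}

For $k\ge1$, put
\[
t_k=k+\alpha-2,\qquad s_k=\gamma_k\mu_k,\qquad w_k=t_ks_k=\frac{\gamma_k\mu_0}{\ln^\sigma t_k},\qquad d^k=x^k-x^{k-1}.
\]
The weights $w_k$ are nonincreasing, and $t_kw_k$ is asymptotic to a positive multiple of $k/\ln^\sigma k$. Since $2\sigma>1$, we have $\sum_kw_k\mu_k<\infty$. Define the vector
\begin{equation}\label{energy}
H^k:=\tilde F(x^k,\mu_k)+\Big(\kappa\mu_k+\frac{\|d^k\|^2}{2s_k}\Big)\one\ \ge\ F(x^k)+\frac{\|d^k\|^2}{2s_k}\one,
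\end{equation}
where the inequality comes from Definition \ref{smoothing}(ii). For $z\in\R^n$, let
\begin{gather*}
e_k(z)=\min_i[H_i^k-F_i(z)],\qquad h_k(z)=\tfrac12\|x^k-z\|^2,\\
P_k(z)=t_kh_k(z)-(k-1)h_{k-1}(z).
\end{gather*}
We omit the argument $z$ when it is fixed. The first proposition does not use Assumption \ref{assume}.

\begin{proposition}\label{onestep}
There are $c>\frac32$, $K\ge2$ and vectors $\lambda^k\in\Delta^m$ such that
\begin{equation}\label{decrease}
w_k(H^k-H^{k+1})\ge c\|d^k\|^2\one\qquad(k\ge K),
\end{equation}
and, for all $k\ge1$ and $z\in\dom F$,
\begin{equation}\label{compare}
w_{k+1}\ip{\lambda^{k+1}}{H^{k+1}-F(z)}\le P_k(z)-P_{k+1}(z)+\varepsilon_k,
\end{equation}
where $\varepsilon_k=t_k\|d^k\|^2+\frac12t_{k+1}\|d^{k+1}\|^2+2\kappa w_{k+1}\mu_{k+1}$.
\end{proposition}

\begin{proof}
Fix $k\ge0$ and write $\Phi=\tilde F(\cdot,\mu_{k+1})$. Let $\psi_i$ be the functions \eqref{model} that define $x^{k+1}$, and let $\theta=\max_i\psi_i(x^{k+1})$. Lemma \ref{alternative} gives $\lambda^{k+1}\in\Delta^m$ with $\Psi:=\sum_i\lambda_i^{k+1}\psi_i\ge\theta$ on $\dom F$. Since $\Psi(x^{k+1})\le\theta$, the point $x^{k+1}$ minimizes $\Psi$ on $\dom F$. Strong convexity then gives
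\[
\theta\le\Psi(z)-\frac{\|z-x^{k+1}\|^2}{2s_{k+1}}\qquad(z\in\dom F).
\]
Bound $\theta$ from below by \eqref{test}, and $\Psi(z)$ from above by the convexity of $\tilde f_i(\cdot,\mu_{k+1})$. The result is
\begin{equation}\label{key}
\max_i[\Phi_i(x^{k+1})-\Phi_i(x^k)]\le\ip{\lambda^{k+1}}{\Phi(z)-\Phi(x^k)}+\frac{\|z-y^k\|^2-\|z-x^{k+1}\|^2}{2s_{k+1}}.
\end{equation}

Now let $k\ge1$. Take $z=x^k$ in \eqref{key} and use $\Phi(x^k)+\kappa\mu_{k+1}\one\le\tilde F(x^k,\mu_k)+\kappa\mu_k\one$ to get
\begin{equation}\label{exact}
w_k(H^k-H^{k+1})\ge\frac{t_k}{2}\Big(1-\beta_k^2\frac{s_k}{s_{k+1}}\Big)\|d^k\|^2\one.
\end{equation}
Here $\beta_k=1-\alpha/t_{k+1}$. Since $\gamma_k$ is eventually constant, $s_k/s_{k+1}=1+1/t_k+o(1/t_k)$. So the coefficient of $\|d^k\|^2$ tends to $\alpha-\frac12>\frac32$, which proves \eqref{decrease}.

Next, bound the maximum in \eqref{key} from below by the average with weights $\lambda^{k+1}$. The terms $\Phi(x^k)$ cancel, and $\Phi(z)\le F(z)+\kappa\mu_{k+1}\one$ gives
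\[
\ip{\lambda^{k+1}}{H^{k+1}-F(z)}\le\frac{\frac12\|y^k-z\|^2-h_{k+1}+\frac12\|d^{k+1}\|^2}{s_{k+1}}+2\kappa\mu_{k+1}.
\]
Expanding the square,
\[
\tfrac12\|y^k-z\|^2=h_k+\beta_k(h_k-h_{k-1})+\tfrac12(\beta_k+\beta_k^2)\|d^k\|^2.
\]
Substitute this and multiply by $w_{k+1}=t_{k+1}s_{k+1}$. We obtain \eqref{compare}, because $\frac12t_{k+1}(\beta_k+\beta_k^2)\le k-1\le t_k$ and
\[
t_{k+1}(h_k-h_{k+1})+(k-1)(h_k-h_{k-1})=P_k-P_{k+1}.\qedhere
\]
\end{proof}

By \eqref{decrease}, the vectors $H^k$ with $k\ge K$ decrease to a limit $H^\infty\in[-\infty,\infty)^m$. Put
\[
S=\{z\in\R^n:F(z)\le H^\infty\}.
\]
By \eqref{energy} and lower semicontinuity, $S$ contains every cluster point of $\{x^k\}$, and every cluster point of the sequence $\{z^j\}$ in Assumption \ref{assume}. Under that assumption, therefore, $S$ is nonempty and $H^\infty$ is finite.

The next lemma passes from $P_k$ back to $h_k$.

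\begin{lemma}\label{average}
For each $z\in\R^n$,
\[
\liminf_kP_k\le(\alpha-1)\liminf_kh_k\le(\alpha-1)\limsup_kh_k\le\limsup_kP_k.
\]
In particular, $\limsup_kP_k\ge0$.
\end{lemma}

\begin{proof}
If $P_k\le(\alpha-1)b$ for all large $k$, then for these $k$
\[
h_k-b\le\Big(1-\frac{\alpha-1}{t_k}\Big)(h_{k-1}-b).
\]
The factors lie in $[0,1)$, and their products tend to zero because $\sum_k1/t_k=\infty$. Hence $\limsup_kh_k\le b$. The same argument with the inequalities reversed handles the lower limits.
\end{proof}

\begin{proposition}\label{summable}
Under Assumption \ref{assume}, the sequence $\{x^k\}$ is bounded, and for each $z\in S$
\begin{equation}\label{sums}
\sum_{k\ge K}t_k\|d^k\|^2<\infty,\qquad\sum_{k\ge K}w_k\ip{\lambda^k}{H^k-F(z)}<\infty.
\end{equation}
\end{proposition}

\begin{proof}
Let $D_N=\sum_{k=K}^Nt_k\|d^k\|^2$. Summing \eqref{compare} from $K-1$ to $N-1$ gives, for each $z\in\dom F$,
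\begin{equation}\label{summed}
\sum_{k=K}^Nw_k\ip{\lambda^k}{H^k-F(z)}\le\tfrac32D_N-P_N(z)+C(z),
\end{equation}
where $C(z)$ does not depend on $N$.

Now fix $z\in S$, so that $0\le e_k\le\ip{\lambda^k}{H^k-F(z)}$ for $k\ge K$. Use \eqref{decrease}, sum by parts, and note that $t_kw_k-t_{k-1}w_{k-1}\le w_k$:
\[
cD_N\le\sum_{k=K}^Nt_kw_k(e_k-e_{k+1})\le t_{K-1}w_{K-1}e_K+\sum_{k=K}^Nw_ke_k.
\]
Together with \eqref{summed}, this shows that $(c-\frac32)D_N+P_N$ is bounded above. Since $\limsup_NP_N\ge0$, the nondecreasing sequence $\{D_N\}$ is bounded. For the same reason, so is the nondecreasing left side of \eqref{summed}. Finally, $\{P_N\}$ is bounded above, so $\{h_N\}$ is bounded by Lemma \ref{average}.
\end{proof}

We can now prove the rate. The four assertions below correspond to those of \cite[Theorem 4.4]{H23}, which are phrased in terms of
\[
W_k(z):=\min_i[\tilde F_i(x^k,\mu_k)-F_i(z)]+\kappa\mu_k=e_k(z)-\frac{\|d^k\|^2}{2s_k}.
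\]

\begin{theorem}\label{rate}
Let $\{x^k\}$ be generated by SAPGM with $\alpha>2$ and $\sigma\in(\frac12,1]$, and let Assumption \ref{assume} hold. Then:

(i) the series $\sum_k\gamma_k\mu_k(k+\alpha-2)W_k(z)$ converges absolutely if $z\in S$, and diverges to $-\infty$ otherwise;

(ii) $(k-1)^2\|x^k-x^{k-1}\|^2+2\gamma_k\mu_k(k+\alpha-2)^2W_k(z)$ tends to $0$ if $z\in S$, and to $-\infty$ otherwise;

(iii) $\sum_k(k-1)\|x^k-x^{k-1}\|^2<\infty$ and $\|x^k-x^{k-1}\|=o(1/k)$;

(iv) $u_0(x^k)=o(\ln^\sigma k/k)$.
\end{theorem}

\begin{proof}
Let $U_N=\sup_{z\in\dom F}e_N(z)$. By \eqref{energy},
\begin{equation}\label{U}
U_N\ge u_0(x^N)+\frac{\|d^N\|^2}{2s_N}\ge0.
\end{equation}
We show that $t_Nw_NU_N\to0$. For $N\ge K$, average the multipliers:
\[
A_N=\sum_{k=K}^Nw_k,\qquad\bar\lambda^N=\frac1{A_N}\sum_{k=K}^Nw_k\lambda^k\in\Delta^m.
\]
Since $\{w_k\}$ is nonincreasing, $A_N\ge\frac12t_Nw_N$ for large $N$.

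Fix $z\in\dom F$. By Proposition \ref{summable},
\[
P_N=(\alpha-1)h_N+(N-1)(h_N-h_{N-1})=O(1+N\|d^N\|)=O(\sqrt N)=o(A_N).
\]
Divide \eqref{summed} by $A_N$ and use $H^k\ge H^\infty$. This gives $\limsup_N\ip{\bar\lambda^N}{H^\infty-F(z)}\le0$. Thus every cluster point $\lambda$ of $\{\bar\lambda^N\}$ satisfies $\ip{\lambda}{H^\infty}\le\ip{\lambda}{F(z)}$ for all $z\in\dom F$. Since $e_N(z)\le\ip{\lambda}{H^N-F(z)}$, it follows that
\begin{equation}\label{support}
U_N\le\ip{\lambda}{H^N-H^\infty}\qquad\text{for all }N\ge K.
\end{equation}

On the other hand, dominated convergence gives
\begin{equation}\label{dominated}
A_N\ip{\bar\lambda^N}{H^N-H^\infty}=\sum_{k=K}^Nw_k\ip{\lambda^k}{H^N-H^\infty}\longrightarrow0.
\end{equation}
Indeed, the $k$th term is nonnegative, tends to zero as $N\to\infty$, and is at most the $k$th term of the second series in \eqref{sums}.

Every subsequence of $\{\bar\lambda^N\}$ has a further subsequence that converges, say to $\lambda$. Along it we eventually have $\lambda\le2\bar\lambda^N$. Since $H^N-H^\infty\ge0$, \eqref{support} and \eqref{dominated} give $A_NU_N\to0$ along this further subsequence. Hence $A_NU_N\to0$ along the whole sequence, and so $t_Nw_NU_N\to0$.

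By \eqref{U}, this proves (iv) and $t_N^2\|d^N\|^2\to0$. With \eqref{sums}, we have (iii). If $z\in S$, then (i) follows from \eqref{sums} and $w_kW_k=w_ke_k-\frac12t_k\|d^k\|^2$. Also $|W_k|\le U_k$ for $k\ge K$, which gives (ii). If $z\notin S$, then $W_k\le e_k$ is eventually below a negative constant, which gives the remaining cases of (i) and (ii).
\end{proof}

\subsection{Sequential Convergence}

The same estimates give the conclusion of \cite[Theorem 4.7]{H23}.

\begin{theorem}\label{convergence}
Under the hypotheses of Theorem \ref{rate}, the sequence $\{x^k\}$ converges to a weakly Pareto optimal point of \eqref{problem}, and this point lies in $S$.
\end{theorem}

\begin{proof}
The bounded sequence $\{x^k\}$ has a cluster point $\bar x$, and $\bar x\in S$. By \eqref{compare}, $P_{k+1}(\bar x)\le P_k(\bar x)+\varepsilon_k$ for $k\ge K$, and $\sum_k\varepsilon_k<\infty$ by \eqref{sums}. So $P_k(\bar x)$ has a limit in $[-\infty,\infty)$. By Lemma \ref{average}, $h_k(\bar x)$ has a limit too. It is zero along a subsequence, so $x^k\to\bar x$. Finally, $F(\bar x)\le H^k$ for $k\ge K$ gives $u_0(\bar x)\le U_k\to0$. Hence $\bar x\in X^*$.
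\end{proof}

\begin{remark}
If $\{x^k\}$ has a bounded subsequence, then Assumption \ref{assume} holds with $z^j=x^{k_j}$. So, with no assumption at all, either $\|x^k\|\to\infty$ or all conclusions of Theorems \ref{rate} and \ref{convergence} hold. In particular, any hypothesis under which the main result of \cite{H23} is true implies Assumption \ref{assume}.
\end{remark}

\section{The level-set assumption}

For a map $\Phi=\tilde F(\cdot,\mu)$ with $\mu\ge0$ and a level $v\in\R^m$, write $\mathcal L=\{x:\Phi(x)\le v\}$. We say that condition $\mathrm A(\Phi,v)$ holds if for each $x\in\mathcal L$ there is $x^*\in X^*$ with $\Phi(x^*)\le\Phi(x)$, and
\[
R:=\sup_{\xi\in\Phi(X^*\cap\mathcal L)}\ \inf_{\Phi(z)=\xi}\|z-x^0\|^2<\infty.
\]
The smooth theory \cite{TFY,H26} assumes $\mathrm A(F,F(x^0))$. Assumption 3.1 of \cite{H23} is $\mathrm A(\tilde F(\cdot,\mu),\tilde F(x^0,\mu))$, with $\mu$ left unspecified. We first show that a condition of this kind suffices once the level leaves room for the iterates.

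\begin{proposition}\label{sufficient}
Each of the following implies Assumption \ref{assume}:

(i) the set $\{x:\tilde F(x,\mu)\le\tilde F(x^0,\mu)\}$ is bounded for some $\mu\ge0$;

(ii) $m=1$ and $X^*\ne\emptyset$;

(iii) for infinitely many $k$, condition $\mathrm A(\tilde F(\cdot,\mu_k),\tilde F(x^0,\mu_k))$ holds with a common bound on $R$, and its level set contains $x^k$;

(iv) $\mathrm A(F,v)$ holds for a level $v$ such that $F(x^k)\le v$ for infinitely many $k$.

Levels that bound $\{F(x^k)\}$ from above always exist. If $\alpha>3$ and $\gamma_0\le1/L$, then $F(x^0)+2\kappa\mu_1\one$ is one.
\end{proposition}

\begin{proof}
By \eqref{energy} and \eqref{decrease}, $F(x^k)\le H^K$ for $k\ge K$, so $\{F(x^k)\}$ is bounded above.

In case (i), the closed proper convex function $\max_i[\tilde F_i(\cdot,\mu)-\tilde F_i(x^0,\mu)]$ has a nonempty bounded level set. All its level sets are then bounded \cite[Corollary 8.7.1]{Rock}, so $\{x^k\}$ is bounded. In case (ii), take every $z^j$ equal to one minimizer. In cases (iii) and (iv), for each of the indicated $k$ there is $z$ with $\|z-x^0\|^2\le R+1$ and $F(z)\le F(x^k)+2\kappa\mu_k\one$.

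If $\alpha>3$ and $\gamma_0\le1/L$, then $\gamma_k$ is constant and $t_k>3$ for $k\ge2$. Since $(\ln t)/t$ decreases for $t\ge3$, we get $s_k/s_{k+1}\le(t_{k+1}/t_k)^2$ for $k\ge2$. With $\beta_1=0$, this gives
\begin{equation}\label{allk}
\beta_k^2s_k\le s_{k+1}\qquad(k\ge1).
\end{equation}
So $F(x^k)\le H^k\le H^1$ by \eqref{exact}. Inequality \eqref{key} with $k=0$ and $z=x^0$ gives $H^1\le F(x^0)+2\kappa\mu_1\one$.
\end{proof}

The initial level alone is not enough, whichever value of $\mu$ is meant.

\begin{example}\label{example}
Fix $\alpha>3$ and $\sigma\in(\frac12,1]$. We construct a problem in which $\mathrm A(\tilde F(\cdot,\mu),\tilde F(x^0,\mu))$ holds for every $\mu\ge0$, with a common bound on $R$, but both the rate and the convergence to $X^*$ fail.

Let $n=m=2$, write $x=(p,q)$ and $a_+=\max\{a,0\}$, and put
\[
G(x)=\sqrt{(p-1)_+^2+q^2}-q.
\]
The square root is the distance to a ray, so $G$ is convex and $2$-Lipschitz. It is nonnegative, and it vanishes exactly when $p\le1$ and $q\ge0$. For fixed $p$, it tends to zero as $q\to\infty$. With $\delta\in(0,1]$ and an integer $J\ge2$ to be chosen, take
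\[
f_1=(|p|-3)_+,\qquad g_1=\delta G,\qquad f_2=\tilde f_2=-p,\qquad g_2=0.
\]
Let $x^0=(-1,0)$ and $\gamma_0=1$, and choose $\mu_0$ so that $\mu_J=1$. Let $r:[0,\infty)\to[0,3]$ be Lipschitz, with $r(1)=0$ and $r=3$ outside $(\mu_{J+1},\mu_{J-1})$. For $\mu>0$, define the Moreau envelope
\[
\tilde f_1(x,\mu)=\min_{a\in\R}\Big\{(|a|-r(\mu))_++\frac{(p-a)^2}{2\mu}\Big\}.
\]
This is a smoothing function of $f_1$ with $L=1$, also in the sense of \cite{H23}. Hence $\gamma_k=1$ for all $k$. As a function of $p$, it is even, convex, nonnegative and $1$-Lipschitz.

\emph{The level-set condition holds.} Let $\mu\ge0$ and $\tilde F(x,\mu)\le\tilde F(x^0,\mu)$. The second component gives $p\ge-1$. The first excludes $p>1$, where $\tilde f_1(x,\mu)\ge\tilde f_1(x^0,\mu)$ and $G(x)>0$. It also gives $q\ge-1/(2\delta)$, since $\tilde F_1(x^0,\mu)\le1$. The point $x^*=(|p|,0)$ satisfies $\tilde F(x^*,\mu)\le\tilde F(x,\mu)$, and it is weakly Pareto optimal for both $F$ and $\tilde F(\cdot,\mu)$. Moreover, the value $\tilde F(x,\mu)$ is attained at $(p,\min\{q,0\})$, which lies in a fixed rectangle. So $R$ is bounded independently of $\mu$.

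\emph{The iterates leave the level set.} For $k<J$, the point $x^0$ minimizes $\tilde F_1(\cdot,\mu_k)$, and $x^k=x^0$. In the step that produces $x^J$, both gradients equal $(-1,0)$ and $s_J=1$, so $x^J=(0,0)$. From then on $\tilde f_1$ vanishes for $|p|\le3$. Hence $x^{J+1}=y^J=(\beta_J,0)$ and $y^{J+1}=(\beta_J+\beta_J\beta_{J+1},0)$.

The objective of the next subproblem is at least $\|z-y^{J+1}\|^2/(2s_{J+2})$, and its value at $y^{J+1}$ is at most $\delta$. Thus $\|x^{J+2}-y^{J+1}\|^2\le2\delta$. Write $x^k=(p_k,q_k)$ and
\[
b_k=p_k-\frac{\|d^k\|^2}{2s_k}.
\]
As $J\to\infty$ and $\delta\to0$, we have $b_{J+2}\to2-\frac12$. Fix $J$ and $\delta$ with $b_{J+2}\ge\frac43$. By \eqref{key} with $z=x^k$ and $i=2$, together with \eqref{allk}, the sequence $\{b_k\}$ is nondecreasing. So $p_k\ge\frac43$ for all $k\ge J+2$.

\emph{Both conclusions fail.} Let $p\ge\frac43$. Compare $x$ with $z=(p+\frac12\delta G(x),q')$ and let $q'\to\infty$. This gives
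\begin{equation}\label{lower}
u_0(x)\ge\frac{\delta}{2}G(x)\ge\frac{\delta(p-1)^2}{4\|x\|}\ge\frac{\delta}{36\|x\|}.
\end{equation}
In particular, $\{x^k\}$ has no cluster point in $X^*$.

Apart from its quadratic term, the objective of each subproblem is $3$-Lipschitz. Hence $\|x^{k+1}-y^k\|\le3s_{k+1}$, and so $t_{k+1}\|d^{k+1}\|\le(k-1)\|d^k\|+3w_{k+1}$. Summing, with $d^0=0$, we get
\[
(\alpha-1)\sum_{k=1}^N\|d^k\|\le3\sum_{k=1}^Nw_k=O(N/\ln^\sigma N).
\]
Thus $\|x^N\|=O(N/\ln^\sigma N)$, and \eqref{lower} shows that $\liminf_Nu_0(x^N)\,N/\ln^\sigma N>0$.
\end{example}

\section{Conclusions}

We have derived the rate $o(\ln^\sigma k/k)$ and the convergence of the iterates of SAPGM from the single inequality \eqref{key}. One summation by parts gives the summability estimates, and the averaged multipliers turn them into a bound on the merit function. The proof applies for every $\alpha>2$ and to every run that does not tend to infinity. Example \ref{example} shows that the level-set condition of \cite{H23} does not by itself exclude such runs, and Proposition \ref{sufficient} gives conditions that do.

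\end{document}
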